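# Degree Constraints Matter for Combs: A Tight 105/101 Version of the Boyd–Carr Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric costs that obey the triangle inequality, Schalekamp, Williamson and van Zuylen proved that an optimal 2-matching costs at most 10/9 times the subtour LP. They noted that this would also follow from a theorem of Goemans if the degree constraints never changed the value of the LP with subtour and comb inequalities. Whether they can change it was left open, both by them and by Goemans in 1995.

We show that they can, already on ten vertices. We then determine how far comb inequalities improve the 10/9 bound when the degree constraints are absent: for these costs, the worst-case ratio of an optimal 2-matching to this LP is exactly 105/101.

## 1 Introduction

An instance of the traveling salesman problem (TSP) consists of a complete graph $(V,E)$ on $n\ge3$ vertices with edge costs $c(e)\ge0$. Throughout this paper, costs are symmetric and obey the triangle inequality. Let $\delta(S)$ be the set of edges with one end in $S$, and write $x(F)=\sum_{e\in F}x(e)$. The *subtour LP* minimizes $c\cdot x$ over $x\ge0$ subject to

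$$x(\delta(v))=2\qquad\forall v\in V,\tag{1}$$

$$x(\delta(S))\ge2\qquad\forall\,\emptyset\ne S\subsetneq V.\tag{2}$$

Its integrality gap is conjectured to be $4/3$. Wolsey [13] proved an upper bound of $3/2$, which Karlin, Klein and Oveis Gharan [6] lowered slightly.

More is known if we ask only for a *2-matching*, that is, a set of disjoint cycles of length at least three that cover $V$. Let $\mathrm{2M}$ denote the least cost of a 2-matching. Boyd and Carr [1] conjectured that $\mathrm{2M}$ is at most $10/9$ times the subtour LP, which would be tight. Schalekamp, Williamson and van Zuylen [10] proved the conjecture.

The same constant appears in earlier work on *comb inequalities*. A comb has a handle $H\subseteq V$ and an odd number $q\ge3$ of disjoint teeth $T_1,\dots,T_q$, each meeting both $H$ and $V\setminus H$. Its inequality is

$$x(\delta(H))+\sum_{j=1}^q x(\delta(T_j))\ge3q+1.\tag{3}$$

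Let $\mathrm{COMB}'$ be the minimum of $c\cdot x$ over $x\ge0$ subject to (2) and (3). Let $\mathrm{COMB}$ be the minimum when the degree constraints (1) are imposed as well. Goemans [3] proved that $\mathrm{COMB}'$ is at most $10/9$ times the subtour LP. Edmonds' description of the 2-matching polytope [2] gives $\mathrm{2M}\le\mathrm{COMB}$. A positive answer to the following question would therefore explain the Boyd–Carr bound.

**Question** (Goemans [3, p. 348]; see [10, Section 1]). *Is $\mathrm{COMB}=\mathrm{COMB}'$ for all costs that obey the triangle inequality?*

A relaxation whose value is unaffected by (1) for such costs is called *parsimonious*. The subtour LP is parsimonious (Goemans and Bertsimas [4]). Relaxations that are not parsimonious were found by Letchford and by Oswald, Reinelt and Theis [9]. Theis [12] describes these examples and gives a necessary condition for parsimony. To our knowledge, none of this work decides the case of combs.

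We show that the answer is no, and we find the exact factor lost in the inequality $\mathrm{2M}\le\mathrm{COMB}$ when the degree constraints are dropped.

**Theorem 1.1.** *For all symmetric costs that obey the triangle inequality,*
$$\mathrm{2M}\le\tfrac{105}{101}\,\mathrm{COMB}'.$$
*For every integer $k\ge0$ there are such costs for which both $\mathrm{2M}$ and $\mathrm{COMB}$ are at least $\frac{105k+54}{101k+52}\,\mathrm{COMB}'>0$.*

We start with the lower bound. Raising the degree of a vertex above two helps every comb that has a tooth at that vertex. A shortcut past the vertex, however, involves only two of its edges. We exploit this by placing a vertex in three or four teeth of different combs. Our smallest example has ten vertices, and it also shows that the clique tree relaxation is not parsimonious.

For the upper bound, we show that this overcounting is the only source of loss. The 2-matching LP has near-optimal dual solutions in which each vertex variable pays for the two most heavily weighted teeth at that vertex. A charging argument then accounts for the remaining teeth. The upper bound uses only combs whose teeth have two vertices, whereas the examples satisfy all comb inequalities and also the bounds $x(e)\le1$.

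Section 2 fixes notation. Section 3 gives the examples, and Section 4 proves the upper bound. Section 5 closes with a conjecture. The theorem on dual solutions is proved in Appendix A.

## 2 Preliminaries

We treat an edge as a set of two vertices, and we write $r^+=\max\{r,0\}$. A *blossom* is a pair $B=(H,F)$ with $H\subseteq V$, $F\subseteq\delta(H)$ and $|F|$ odd. Put

$$\ell_B(x)=x(\delta(H)\setminus F)+\sum_{e\in F}(1-x(e)).$$

By a theorem of Edmonds [2] (see [11, Chapter 30]), the convex hull of the 2-matchings is described by (1), the bounds $0\le x\le1$, and the inequalities $\ell_B(x)\ge1$ for all blossoms $B$.

Given a vector $x$, a vertex $v$ and an edge $e=uv$, define

$$\eta_v=x(\delta(v))-2,\qquad h(e)=\eta_u+\eta_v,\qquad\sigma(e)=1-x(e)+h(e).$$

Then $x(\delta(e))=4+h(e)-2x(e)$. So if $x$ satisfies (2), we have

$$\eta_v\ge0,\qquad x(e)\le1+h(e)/2,\qquad\sigma(e)\ge0.\tag{4}$$

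For a blossom $B=(H,F)$, let $\tau_B=\ell_B(x)+h(F)=x(\delta(H)\setminus F)+\sigma(F)$. Then

$$x(\delta(H))+\sum_{e\in F}x(\delta(e))=3|F|+\tau_B.\tag{5}$$

If $F$ is a matching with $|F|\ge3$, the comb inequality with handle $H$ and teeth $F$ therefore says $\tau_B\ge1$. In particular, every 2-matching satisfies these comb inequalities.

## 3 Instances in Which the Degree Constraints Matter

Our instances are built from a number $a\in(0,1]$ and a plane tree $Q$ with at least three leaves. Some internal vertices of $Q$ are called *hubs*, and every edge of $Q$ has exactly one hub as an end. Writing $d_v$ for the degree in $Q$, we require $a\,d_v=2+a$ for hubs and $a\,d_v=2$ for all other internal vertices.

Let $u_1,\dots,u_L$ be the leaves in cyclic order, with indices taken modulo $L$. For each leaf $u_i$, add two *ring vertices* $l_i$ and $r_i$. Set $x(e)=a$ on the edges of $Q$, and

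$$x(u_il_i)=x(u_ir_i)=1-\frac a2,\qquad x(l_ir_i)=\frac a2,\qquad x(r_il_{i+1})=1.$$

All other edges have value zero. Hubs have $x$-degree $2+a$, and all other vertices have $x$-degree $2$.

Let $C$ be the random cycle obtained from $l_1r_1l_2r_2\cdots l_Lr_L$ by inserting each $u_i$ between $l_i$ and $r_i$, independently with probability $1-a/2$. Then

$$x=a\chi^{Q}+\mathbb E[\chi^C].$$

The vector $x$ satisfies (2). Indeed, if both sides of a cut contain ring vertices, then $C$ crosses it at least twice. Otherwise one side $S$ lies in $V(Q)$, and $x(\delta(S))\ge2|S|-2a(|S|-1)\ge2$.

To verify (3), we view a tooth as a partition of $V$ into three parts, as in Letchford's domino-parity inequalities [7]. For such a partition, the numbers of edges of $C$ joining the three pairs of parts all have the same parity. We call $C$ *even* or *odd* accordingly.

**Lemma 3.1.** *For every partition of $V$ into three nonempty parts, the total $x$-value $X$ of the edges joining different parts is at least $3+\Pr[C\text{ is even}]$.*

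*Proof.* If $C$ meets all three parts, then it has at least three edges between parts, and at least four if it is even. This proves the lemma when every part contains a ring vertex.

Suppose exactly one part $S$ contains no ring vertex. There are three possibilities.

- $S$ contains no leaf. Then $C$ has at least two edges between the other two parts, so $X\ge x(\delta(S))+2\ge4$.
- $S=V(Q)$. Then $x(\delta(S))\ge3(2-a)$. The other two parts split the cycle $l_1r_1\cdots l_Lr_L$, whose edges have value at least $a/2$. So $X\ge6-2a\ge4$.
- $S$ contains a leaf $u_i$, and $S\ne V(Q)$. When $C$ visits $u_i$, it meets all three parts. With the remaining probability $a/2$, it still has at least two edges between parts, and so falls short of the required count by at most two. The expected shortfall is at most $a$, and it is covered by an edge of $Q$ that leaves $S$.

Finally, suppose two parts $S_1,S_2$ lie in $V(Q)$. If no edge of $Q$ joins them, then $X=x(\delta(S_1))+x(\delta(S_2))\ge4$. Otherwise let $s=|S_1\cup S_2|$. These $s$ vertices include a hub and span at most $s-1$ edges of $Q$, at least one of which joins the two parts. Hence $X\ge(2s+a)-2a(s-2)-a\ge4$. ∎

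**Lemma 3.2.** *The vector $x$ satisfies every comb inequality.*

*Proof.* For each tooth, consider the partition $(T_j\cap H,\ T_j\setminus H,\ V\setminus T_j)$, and let $X_j$ be its value. Let $R$ consist of the edges of $\delta(H)$ that lie inside no tooth. The left side of (3) equals $\sum_jX_j+x(R)$.

The cycle $C$ has an even number of edges in $\delta(H)$, and $q$ is odd. So $C$ is even for some tooth or uses an edge of $R$. By Lemma 3.1 and the union bound,

$$\sum_jX_j+x(R)\ \ge\ 3q+\sum_j\Pr[C\text{ is even for }T_j]+\Pr[C\cap R\ne\emptyset]\ \ge\ 3q+1.\qquad∎$$

We now choose the costs. For an edge $e$ of $Q$, let $H_e$ consist of one component of $Q-e$ together with the ring vertices of its leaves. These leaves form a cyclic interval, so exactly two edges $e',e''$ of the form $r_il_{i+1}$ leave $H_e$. Let $\Gamma_e(\xi)$ be the left side of (3), evaluated at $\xi$, for the comb with handle $H_e$ and teeth $e,e',e''$. Then

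$$\Gamma_e(x)=(2+a)+(4-a)+2+2=10.$$

Define $c$ by the identity

$$c\cdot\xi=\sum_{e\in E(Q)}\Gamma_e(\xi)-\sum_{v\in V(Q)}(d_v-2)^+\,\xi(\delta(v)).\tag{6}$$

Subtracting degree terms while preserving the triangle inequality is the operation behind the tight triangular form of Naddef and Rinaldi [8].

**Lemma 3.3.** *The costs $c$ are nonnegative and obey the triangle inequality. With $W=10|E(Q)|-2\sum_v(d_v-2)^+$, we have*

$$\mathrm{2M}\ge W,\qquad\mathrm{COMB}\ge W,\qquad0<\mathrm{COMB}'\le W-a\sum_{v\text{ a hub}}(d_v-2).$$

*Proof.* Let $\rho_v=\min\{d_v,2\}$ on $V(Q)$, and let $\rho_v=0$ on ring vertices. In (6), the teeth $e\in E(Q)$ and the negative terms together give the pair $ij$ the coefficient

$$\rho_i+\rho_j-2[ij\in E(Q)]\ge0.$$

These coefficients obey the triangle inequality, because $\rho_v\ge[iv\in E(Q)]+[vj\in E(Q)]$ for distinct $i,v,j$. All other terms of (6) are cut vectors, which obey it as well. The presence of these cut vectors also gives $\mathrm{COMB}'>0$.

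If $\xi$ is a 2-matching or is feasible for $\mathrm{COMB}$, then $\Gamma_e(\xi)\ge10$ and $\xi(\delta(v))=2$, so $c\cdot\xi\ge W$. Substituting $\xi=x$ in (6) gives the upper bound on $\mathrm{COMB}'$. ∎

**Theorem 3.4.** *There is an instance on ten vertices with $\mathrm{COMB}'\le27$ and $\mathrm{2M},\mathrm{COMB}\ge28$. The same bounds hold if all clique tree inequalities, in cut form, are added to both LPs.*

*Proof.* Apply Lemma 3.3 with $a=1$ and $Q$ the star with three leaves.

In a clique tree [5], handles are disjoint and teeth are disjoint. Each handle meets at least three teeth, two handles share at most one tooth, and each tooth has a vertex outside all handles. A clique tree with two or more handles thus needs at least $6+5=11$ vertices. So on ten vertices every clique tree inequality is of type (2) or (3). ∎

The support of this example is $K_4$ with three of its vertices replaced by triangles $u_il_ir_i$. The six edges of $K_4$ have value $1$ and cost $2$. The triangle edges have value $1/2$, with costs $c(u_il_i)=c(u_ir_i)=3$ and $c(l_ir_i)=4$.

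A larger ratio comes from hubs of degree four.

**Theorem 3.5.** *For every integer $k\ge0$ there is an instance with $\mathrm{2M},\mathrm{COMB}\ge70k+36$ and $0<\mathrm{COMB}'\le(202k+104)/3$.*

*Proof.* Let $a=2/3$, and start from one hub with four leaves. Repeat the following step $k$ times: choose a leaf and attach two new hubs to it, each with three new leaves.

The resulting tree has $2k+1$ hubs of degree four, $k$ other internal vertices of degree three, and $8k+4$ edges. Thus $W=10(8k+4)-2(5k+2)=70k+36$. Lemma 3.3 gives $\mathrm{COMB}'\le W-\frac43(2k+1)$. ∎

This proves the second half of Theorem 1.1.

## 4 A Dual Proof of the Upper Bound

For $0<\varepsilon<1$, let $\mathrm{2M}_\varepsilon$ be the minimum of $c\cdot x$ subject to (1), $0\le x\le1$, and $\ell_B(x)\ge1-\varepsilon$ for all blossoms $B$. By compactness, $\mathrm{2M}_\varepsilon\to\mathrm{2M}$ as $\varepsilon\to0$. LP duality gives multipliers $\pi\in\mathbb R^V$ and $y,z,\lambda\ge0$ such that, for all $\xi\in\mathbb R^E$,

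$$c\cdot\xi=\mathrm{2M}_\varepsilon+\sum_v\pi_v\big(\xi(\delta(v))-2\big)+\sum_By_B\big(\ell_B(\xi)-1+\varepsilon\big)+\sum_ez_e\big(1-\xi(e)\big)+\sum_e\lambda_e\xi(e).\tag{7}$$

We call such multipliers a *certificate*, and we call $B$ *active* if $y_B>0$. The *load* of an edge is

$$t(e)=\frac{z_e}2+\sum_{B=(H,F):\,e\in F}y_B,$$

and $N$ denotes the set of edges with positive load.

**Theorem 4.1.** *If $c$ obeys the triangle inequality, then for every $0<\varepsilon<1$ there is a certificate with the following properties.*

*(a) For each active $(H,F)$, the set $F$ is a matching and $F=\delta(H)\cap N$.*

*(b) For each vertex $v$ and all distinct $e,f\in\delta(v)$, we have $\pi_v\ge t(e)+t(f)$.*

The proof is in Appendix A. Fix such a certificate and a vector $x\ge0$ satisfying (2) and (3). Define $\eta,h,\sigma,\tau$ from $x$ as in Section 2, and put

$$K_v=105\eta_v+8.$$

We will substitute $\frac{105}{101}x$ in (7). Each tooth at $v$ beyond the two of largest load will cause a loss of $K_v$ per unit of load. We pay for these losses from budgets on the edges.

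Call an edge a *bridge* if it is a cut edge of the graph $(V,\{e\in N:\sigma(e)>\frac12\})$. The bridges form a forest. For $e\in N$, define

$$g(e)=\begin{cases}40\sigma(e)+65\,(\sigma(e)-1)^+&\text{if $e$ is a bridge,}\\[2pt]40\sigma(e)+65\,(\sigma(e)-\frac12)^+&\text{otherwise,}\end{cases}$$

$$g'(e)=8+105\,\big(2+h(e)-2x(e)\big).$$

The *budget* of $e$ is $b(e)=\min\{g(e),g'(e)\}$. It is nonnegative by (4).

**Lemma 4.2.** *Every active blossom $B=(H,F)$ satisfies $b(F)\le105(\tau_B-1)+12|F|+4$.*

*Proof.* If $F=\{e\}$, then (5) and $x(\delta(H))\ge2$ give $\tau_B-1\ge2+h(e)-2x(e)$. Hence $g'(e)\le8+105(\tau_B-1)$.

If $|F|\ge3$, then $\tau_B\ge\max\{1,\sigma(F)\}$. We claim that the terms multiplied by $65$ in $g(F)$ sum to at most $\tau_B-1$. This is immediate if $F$ has no edge with $\sigma>\frac12$, or has at least two. If it has exactly one, that edge is a bridge by Theorem 4.1(a), and the claim again follows. Thus

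$$g(F)\le40\tau_B+65(\tau_B-1)=105(\tau_B-1)+40.\qquad∎$$

**Lemma 4.3.** *Let $J\subseteq N$, and let $m_v$ be the degree of $v$ in $J$. Then $\sum_v(m_v-2)^+K_v\le b(J)$.*

Before proving this lemma, we show that it completes the proof of Theorem 1.1.

**Corollary 4.4.** $\mathrm{2M}\le\frac{105}{101}\,\mathrm{COMB}'$.

*Proof.* For $\xi=\frac{105}{101}x$, direct calculation gives

$$\begin{aligned}
101\big(\xi(\delta(v))-2\big)&=K_v,\\
101\big(\ell_B(\xi)-1\big)&=105(\tau_B-1)+12|F|+4-\sum_{uv\in F}(K_u+K_v),\\
101\big(1-\xi(uv)\big)&=\tfrac12\big(g'(uv)-K_u-K_v\big).
\end{aligned}$$

Substitute these in (7), and drop the nonnegative terms $\varepsilon y_B$ and $\lambda_e\xi(e)$. Lemma 4.2 then yields

$$105\,c\cdot x-101\cdot\mathrm{2M}_\varepsilon\ \ge\ \sum_{e\in N}t(e)b(e)-\sum_vK_v\big(t(\delta(v))-\pi_v\big).$$

For $\theta\ge0$, let $J_\theta=\{e:t(e)>\theta\}$, with degrees $m_v(\theta)$. By Theorem 4.1(b), $t(\delta(v))-\pi_v$ is at most the sum of all but the two largest loads at $v$. That sum equals $\int_0^\infty(m_v(\theta)-2)^+\,d\theta$. So the right side is at least

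$$\int_0^\infty\Big(b(J_\theta)-\sum_v(m_v(\theta)-2)^+K_v\Big)\,d\theta,$$

which is nonnegative by Lemma 4.3. Now let $\varepsilon\to0$. ∎

*Proof of Lemma 4.3.* Let $U=\{v:m_v\ge3\}$. Each $v\in U$ charges each of its edges $e\in J$ the amount $A_v(x(e))$, which may be negative. Here

$$A_v(s)=\alpha_v+p_v(\eta_v-s),\qquad p_v>0,$$

and we set $A_v=0$ for $v\notin U$. We will choose $\alpha_v$ and $p_v$ so that the following hold.

1. Each $v\in U$ charges at least $(m_v-2)K_v+4$ in total.
2. Each $e\in J$ is charged at most $b(e)$, except that a bridge with both ends in $U$ may be charged up to $b(e)+4$.

At most $|U|$ bridges have both ends in $U$, so these two properties imply the lemma.

Call $v\in U$ *regular* if $\eta_v\le\frac25$ or $\eta_v\ge1$, and *special* otherwise. We omit the subscript $v$ where it is clear. For a regular vertex, take

$$p=P(\eta):=12+\frac{198\eta}{2+\eta},\qquad\alpha=p\Big(1-\frac\eta2\Big),$$

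so that $A(s)=p(1+\frac\eta2-s)=105\eta+12-ps$. For a special vertex, take $\alpha=\min\{30+15\eta,\,40\}$, and take $p$ from the table below.

The edges of $J$ at $v$ have total value at most $2+\eta$. Property 1 therefore holds if

$$\Phi:=m\alpha+p\big((m-1)\eta-2\big)-(m-2)(105\eta+8)-4\ \ge\ 0.$$

| Range of $\eta$ | $m$ | $p$ | $\Phi$ |
|---|---|---|---|
| regular | $\ge3$ | $P(\eta)$ | $4(m-3)$ |
| $\frac25<\eta\le\frac23$ | $3$ | $40+12\eta$ | $24\eta^2-4\eta-2$ |
| $\frac25<\eta\le\frac23$ | $4$ | $40+12\eta$ | $(2-3\eta)(10-12\eta)$ |
| $\frac25<\eta\le\frac23$ | $\ge5$ | $60$ | $(m-5)(22-30\eta)+2$ |
| $\frac23<\eta<1$ | $3$ | $16+48\eta$ | $96\eta^2-169\eta+76$ |
| $\frac23<\eta<1$ | $\ge4$ | $75$ | $(m-4)(32-30\eta)+15\eta-10$ |

Each entry of the last column is nonnegative in its range; the one in the fifth row has negative discriminant. This proves property 1.

For property 2, we record two facts. Every $v\in U$ satisfies

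$$\alpha\le40,\qquad A(0)\le20+105\eta.\tag{8}$$

For a regular vertex, the first inequality is equivalent to $(7\eta-4)(15\eta-14)\ge0$. For a special vertex, the second follows from $p\le60$ when $\eta\le\frac23$, and from $p\le75$ otherwise. The other two cases are immediate.

Every special vertex also satisfies

$$p\ge44,\qquad A(1+\eta/2)\le8.\tag{9}$$

Indeed, $A(1+\eta/2)$ equals $6\eta^2+23\eta-10$ in the second and third rows, and $8+8(3\eta-2)(\eta-1)$ in the fifth. The fourth and sixth rows have larger $p$, and hence smaller values.

Now fix $e=uv\in J$, and write $h=h(e)$ and $D(s)=A_u(s)+A_v(s)$. Regard $g(e)$ and $g'(e)$ as functions of $s=x(e)\in[0,1+h/2]$, keeping fixed whether $e$ is a bridge. Both $D$ and $g'$ are affine. The function $g$ has at most one breakpoint. For a bridge it is at $s=h$, with value $40$. Otherwise it is at $s=h+\frac12$, with value $20$. It therefore suffices to compare the functions at the two endpoints and at the breakpoint.

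**Claim 4.5.** *At $s=0$ and at $s=1+h/2$, we have $D\le\min\{g,g'\}$.*

*Proof.* By (8), $D(0)\le40+105h$, while $g$ and $g'$ are at least this large at $s=0$.

At $s=1+h/2$, we have $g\ge20h$ and $g'=8$. An end that is not special contributes at most $0$ to $D$. By (9), a special end $v$ contributes at most $8-22\eta_u$, which is negative if $u$ is special too. So $D\le0$ unless exactly one end is special. In that case $h>\frac25$ and $D\le8\le20h$. ∎

If at most one end of $e$ is in $U$, then $D(h)\le40$ by (8). So $D$ is bounded by the bridge version of $g$, which is the smaller version, and property 2 holds for $e$. The next two claims handle the case $u,v\in U$.

**Claim 4.6.** *If $u,v\in U$, then $D(h)\le44$.*

*Proof.* If both ends are special, then $h>\frac45$ and

$$D(h)=\alpha_u+\alpha_v-p_u\eta_v-p_v\eta_u\le60+15h-44h<44.$$

If both are regular, then $D(h)=24+h(105-p_u-p_v)$. When $\eta_u,\eta_v\le\frac25$, we use $P(\eta)\ge12+82.5\eta$ to obtain

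$$D(h)\le24+h(81-82.5h)\le24+\frac{81^2}{330}<44.$$

Otherwise $h\ge1$. Concavity of $P$ gives $p_u+p_v\ge P(h)+12$, and hence

$$D(h)\le24+\frac{h(162-117h)}{2+h}\le39.$$

Finally, let $u$ be regular and $v$ special. Then

$$\begin{aligned}
D(h)&=\alpha_v+12-12\eta_v+\eta_u\Big(93-p_v-\frac{198h}{2+\eta_u}\Big)\\
&\le44-(2-3\eta_v)^++\eta_u\Big(49-\frac{198h}{2+\eta_u}\Big).
\end{aligned}$$

The last term is negative if $\eta_u\ge1$. If $\eta_u\le\frac25$, it is at most $\eta_u(r-82.5\eta_u)\le(r^+)^2/330$, where $r=49-82.5\eta_v$. Since $\eta_v>\frac25$, we have $r\le16$ and $r\le20(2-3\eta_v)$. Hence $(r^+)^2/330\le(2-3\eta_v)^+$. ∎

**Claim 4.7.** *If $u,v\in U$, then $D(h+\frac12)\le20$.*

*Proof.* We have $D(h+\frac12)=D(h)-\frac12(p_u+p_v)$, so Claim 4.6 suffices when $p_u+p_v\ge48$. Otherwise both ends are regular with $\eta\le\frac25$. Using $P(\eta)\le12+99\eta$, we get

$$D(h+\tfrac12)\le\tfrac12(p_u+p_v)(1-h)\le\tfrac12(24+99h)(1-h)<20.\qquad∎$$

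Claim 4.5 gives $D\le g'$ on the whole interval. Together with Claim 4.6, it gives $D\le g+4$ for a bridge. Together with Claim 4.7, it gives $D\le g$ for any other edge. This proves property 2, and with it Lemma 4.3. ∎

## 5 Conjectures and Conclusions

The worst-case ratio of an optimal 2-matching to the LP is $10/9$ with the subtour constraints alone. It falls to $105/101$ when the comb inequalities are added, and to $1$ when the degree constraints are added as well. In particular, the Boyd–Carr bound cannot be derived from Goemans' theorem through parsimony.

Theorem 3.5 also shows that the supremum of $\mathrm{COMB}/\mathrm{COMB}'$ is at least $105/101$. Our upper bound does not extend to this ratio, since a 2-matching can violate subtour constraints and combs with larger teeth. We have no worse example, and we propose the following.

**Conjecture 1.** *For all symmetric costs that obey the triangle inequality, $\mathrm{COMB}\le\frac{105}{101}\,\mathrm{COMB}'$.*

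With clique trees in place of combs, Theorem 3.4 and Corollary 4.4 place the worst-case ratio for 2-matchings between $28/27$ and $105/101$. We leave its exact value open.

## References

[1] S. Boyd and R. Carr. Finding low cost TSP and 2-matching solutions using certain half-integer subtour vertices. *Discrete Optimization* 8, 2011.

[2] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B, 1965.

[3] M. X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming* 69, 1995.

[4] M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming* 60, 1993.

[5] M. Grötschel and W. R. Pulleyblank. Clique tree inequalities and the symmetric travelling salesman problem. *Mathematics of Operations Research* 11, 1986.

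[6] A. R. Karlin, N. Klein and S. Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. *FOCS*, 2022.

[7] A. N. Letchford. Separating a superclass of comb inequalities in planar graphs. *Mathematics of Operations Research* 25, 2000.

[8] D. Naddef and G. Rinaldi. The graphical relaxation: a new framework for the symmetric traveling salesman polytope. *Mathematical Programming* 58, 1993.

[9] M. Oswald, G. Reinelt and D. O. Theis. On the graphical relaxation of the symmetric traveling salesman polytope. *Mathematical Programming* 110, 2007.

[10] F. Schalekamp, D. P. Williamson and A. van Zuylen. A proof of the Boyd-Carr conjecture. arXiv:1107.1628, 2011.

[11] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[12] D. O. Theis. On the facial structure of symmetric and graphical traveling salesman polyhedra. arXiv:0712.1269.

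[13] L. A. Wolsey. Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study* 13, 1980.

## Appendix A. Structure of the Dual Solution

*Proof of Theorem 4.1.* Setting $\xi=0$ in (7) shows that $\sum_v\pi_v\ge0$ for every certificate. Choose a certificate that minimizes $\sum_v\pi_v$ and, subject to this, minimizes $\sum_By_B|H||V\setminus H|$.

Let $\bar x$ attain $\mathrm{2M}_\varepsilon$. By complementary slackness, $\ell_B(\bar x)=1-\varepsilon<1$ for every active $B$, and $z_e>0$ implies $\bar x(e)=1$. Call $e$ *tight* if $\lambda_e=0$. Every edge with $\bar x(e)>0$ is tight, and this includes every edge of $N$.

**Step 1: each active $F$ is a matching, and so is $\{e:z_e>0\}$.** Three edges of $F$ at one vertex would give $\ell_B(\bar x)\ge1$. Suppose $F$ has exactly two edges $e,f$ at $v$. Let $B'=(H\triangle\{v\},F\setminus\{e,f\})$ and $R=(\delta(v)\cap\delta(H))\setminus F$. Then

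$$\ell_B(\xi)=\ell_{B'}(\xi)+2\xi(R)-\big(\xi(\delta(v))-2\big).$$

Substituting this in (7) lowers $\pi_v$, a contradiction. If two edges $e,f$ at $v$ have positive $z$, we get the same contradiction from

$$(1-\xi(e))+(1-\xi(f))=\xi(\delta(v)\setminus\{e,f\})-\big(\xi(\delta(v))-2\big).$$

**Step 2: $F=\delta(H)\cap N$ for each active $B=(H,F)$.** Suppose $e\in N$ lies in $\delta(H)\setminus F$. Then $\bar x(e)<1$, so $z_e=0$, and hence $e\in F'$ for some active $B'=(H',F')$.

Each edge of $\delta(H)\cap\delta(H')$ that lies in exactly one of $F,F'$ contributes $1$ to $\ell_B(\bar x)+\ell_{B'}(\bar x)<2$. So $e$ is the only such edge. It follows that $B''=(H\triangle H',\,(F\triangle F')\setminus\{e\})$ is a blossom, and that

$$\ell_{B''}(\bar x)\le2(1-\varepsilon)-1<1-\varepsilon.$$

This contradicts the feasibility of $\bar x$, and part (a) follows.

We also conclude that $N$ contains no triangle. If an active handle split such a triangle, its set $F$ would not be a matching. If none did, all three edges would have positive $z$.

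**Step 3: no two active handles cross.** We use the standard uncrossing argument for odd cuts. Call $H$ *odd* if $|\delta(H)\cap N|$ is odd, and write $\ell_H$ for the function of the blossom $(H,\delta(H)\cap N)$.

Suppose active handles $H,H'$ cross, meaning that they divide $V$ into four nonempty parts. After complementing $H'$ if necessary, both $H\cap H'$ and $H\cup H'$ are odd. The difference $\ell_H+\ell_{H'}-\ell_{H\cap H'}-\ell_{H\cup H'}$ is a nonnegative combination of terms $\xi(e)$ and $1-\xi(e)$. We can therefore move weight from $H,H'$ to $H\cap H',H\cup H'$, and absorb the difference in $\lambda$ and $z$. This keeps $\pi$ and lowers the second objective, a contradiction.

**Step 4: proof of (b).** Fix $v$, and complement handles so that no active handle contains $v$. By Step 3, the active handles now form a laminar family. Partition $V\setminus\{v\}$ into *branches*: the maximal active handles, and the single vertices that lie in no active handle.

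Let $Y(e)$ be the sum of $y_B$ over the blossoms with $e\in\delta(H)$. Comparing coefficients in (7) gives

$$c(ij)=\pi_i+\pi_j+Y(ij)-2t(ij)+\lambda_{ij}.$$

Suppose $vu$ and $vw$ are tight, with $u$ and $w$ in different branches. Then $Y(uw)=Y(vu)+Y(vw)$, and the triangle inequality $c(uw)\le c(vu)+c(vw)$ yields

$$\pi_v\ge t(vu)+t(vw)-t(uw).\tag{10}$$

We distinguish three cases.

*Case 1: $v$ has at least two edges in $N$.* Let $vu,vw$ be any two of them. By (a), $u$ and $w$ lie in different branches. Also $t(uw)=0$, because $N$ has no triangle. So (10) gives (b).

*Case 2: $v$ has exactly one edge $vu$ in $N$.* By (10), it suffices to find a tight edge $vw$ with $w$ outside the branch of $u$ and $uw\notin N$.

Suppose first that the branch of $u$ is a handle $H$. Since $\ell_H(\bar x)<1$, the edges from $v$ to $H\setminus\{u\}$ have total value less than $\bar x(vu)\le1$. So $\bar x(vw)>0$ for some $w\notin H$. The matching $\delta(H)\cap N$ contains $vu$, and therefore $uw\notin N$.

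Otherwise $u$ lies in no active handle. Then $z_{vu}>0$ and $\bar x(vu)=1$. The remaining edges at $v$ have total value $1$, as do those at $u$. Hence some $w\ne u,v$ has $\bar x(vw)>0$ and $\bar x(vw)\ge\bar x(uw)$. If $uw\in N$, then $z_{uw}=0$ by Step 1, so $uw\in F$ for some active $B=(H,F)$. For this blossom $vw\in\delta(H)\setminus F$, and so $\ell_B(\bar x)\ge1-\bar x(uw)+\bar x(vw)\ge1$. This is impossible, so $uw\notin N$.

*Case 3: $v$ has no edge in $N$.* We must show $\pi_v\ge0$. If the tight edges at $v$ reach three branches, choose an end in each. Some two of these ends are not joined in $N$, and (10) applies.

Otherwise the tight edges at $v$ reach at most two branches. The $\bar x$-value from $v$ into any active handle is less than $1$, while $\bar x(\delta(v))=2$. So $v$ has exactly two tight edges $vu,vw$, and neither $u$ nor $w$ lies in an active handle. If $uw\notin N$, then (10) applies.

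If $uw\in N$, then $z_{uw}>0$. For a small $\theta>0$, make the following changes:

- raise $\pi_v$ by $\theta$, and lower $\pi_u$ and $\pi_w$ by $\theta$;
- lower $z_{uw}$ by $2\theta$;
- for each $i\notin\{u,v,w\}$, lower $\lambda_{vi}$ by $\theta$, and raise $\lambda_{ui}$ and $\lambda_{wi}$ by $\theta$.

These changes preserve (7) and the sign constraints, and they lower $\sum_i\pi_i$. This contradicts the choice of the certificate and completes the proof. ∎
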